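# The Permutation Problem Can Reduce Evolutionary Neural Architecture Search with Crossover to Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden nodes of a neural network can be relabeled without changing the network, so an optimal architecture has many encodings. This *permutation problem* has long been blamed for the poor performance of crossover in evolutionary neural architecture search (ENAS). We prove that it can make the expected hitting time (EHT) superpolynomial. We study the $(\lambda+\lambda)$-ENAS algorithm in which every offspring comes from uniform crossover of two distinct random parents, followed by a local mutation. The population size $\lambda$ lies between a large constant and a small power of the layer width. For two classes of landscapes, the algorithm samples fitness ranks like random search for $\mathrm e^{o(\lambda)}$ generations, and its EHT is $\mathrm e^{\Omega(\lambda)}$. The first class is the edit distance to almost any target network with $s$ inputs and one layer of $s$ hidden nodes. The second class needs no explicit fitness function. It contains every permutation-invariant landscape in which the optimum is rare, fitness is carried by a subnetwork much smaller than a layer, and one mutation changes the rank only slightly. On the first class, with bitwise mutation, the EHT becomes polynomial if crossover is removed or if the node labels are fixed.

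**Index Terms.** Neural architecture search, crossover, permutation problem, expected hitting time, noise sensitivity.

## I. Introduction

Neural architecture search treats the design of a network as an optimization problem, and evolutionary algorithms are among its main solvers. Since every evaluation requires training, the central theoretical quantity for ENAS is the EHT, the mean number of generations until an optimum appears.

Lv, Qian, Yen, and Sun [1] began the study of this quantity. They bounded the EHT of the $(\lambda+\lambda)$-ENAS algorithm from below, using fitted population statistics in place of the unknown fitness function. Antipov and Doerr [2] proved tight bounds for the underlying algorithm on OneMax, and later work analyzed ENAS on explicit classification benchmarks [3]. All these results concern mutation. The conclusion of [1] names two missing ingredients: multiple optimal solutions and crossover.

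These two ingredients meet in one of the oldest questions of neuroevolution. Two good parents may store the same features in different hidden nodes, and their child may then lose these features. This is the permutation problem, or the problem of competing conventions [4], [5]. It is a common explanation for the use of mutation alone in ENAS systems such as [6]. Its importance is disputed. Hancock [7] found it milder than expected, and Froese and Spier [8] argued that it rarely appears in practice. Qiu and Miikkulainen [9] gave the closest theoretical treatment. They bounded the expected one-step improvement in edit distance, and modeled standard crossover by relabeling one parent at random. Their analysis does not decide whether selection soon makes the population agree on one labeling.

Other results address related effects. Crossover is provably harmful on a specially constructed function [10]. Symmetry arguments give lower bounds for crossover without selection [11]. In population genetics, Neher and Shraiman [12] described how recombination destroys the epistatic part of fitness, in a model where that part is random by assumption. To our knowledge, no earlier result derives a superpolynomial hitting time from the symmetry of hidden nodes.

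We derive such a result for the truncation scheme of [1], with uniform crossover of two distinct parents applied to every offspring. The algorithm never relabels nodes. Throughout, $\lambda$ is at least a large constant, and $n$ is the encoding length. The contributions are as follows.

1. We give two conditions on a landscape under which the whole run can be coupled with random search, and the EHT is $\mathrm e^{\Omega(\lambda)}$ (Theorem 1).
2. We verify these conditions for the edit distance to almost every network with $s$ inputs and $s$ hidden nodes, when $\lambda\le s^{c}$ for a small constant $c$ (Theorem 2). At the upper end of this range, the EHT is $\exp(n^{\Omega(1)})$.
3. We verify them for every permutation-invariant landscape with a rare optimum, small effective subnetworks, and ranks that are smooth relative to $\lambda$ (Theorem 3). No formula for the fitness and no fitted distribution is needed.
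4. We apply Theorem 3 to an arbitrary target cell in sufficiently wide layers. For both explicit problems, with bitwise mutation, removing either the symmetry or the crossover gives a polynomial EHT (Theorems 4 and 5).

Section II gives the preliminaries. Section III develops the method, and Section IV derives the lower bounds. Section V contains the case study, and Section VI concludes.

## II. Preliminaries

### A. Search Spaces

A solution is a string with $n$ positions. Each position has an alphabet of size between $2$ and $L+1$, where $L$ is a constant. We use two such spaces.

- **One hidden layer.** There are $s$ labeled inputs and $s$ hidden nodes, and all hidden nodes feed the output. A solution is a matrix $x\in\{\pm1\}^{s\times s}$. Its row $x_i$ records which inputs node $i$ receives.
- **Layered cells.** There is one input, one output, and any number of layers with $s$ hidden nodes each. Every hidden node has an operation in $\{0,\dots,L\}$, one bit for an edge from the input, and one bit for an edge to the output. Any two hidden nodes in different layers have one bit for a forward edge.

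For $s=1$, the second space is the combination encoding of [1] without the direct input–output edge. For a set $W$ of hidden nodes in this space, let $\mathrm{Pos}(W)$ be the set of positions that involve no hidden node outside $W$. Then $|\mathrm{Pos}(W)|\le3|W|^2$.

### B. Crossover-Based ENAS Algorithm

For a mask $M\in\{0,1\}^n$, the string $x\otimes_M y$ takes position $e$ from $x$ if $M_e=1$, and from $y$ otherwise. The following algorithm maximizes a fitness function $f$.

**Algorithm 1** ($(\lambda+\lambda)$-ENAS with crossover)

1. Sample $\lambda$ independent uniform strings, called *founders*.
2. Create $\lambda$ offspring independently. For each, draw two members $x,y$ of the population uniformly without repetition, draw a uniform mask $M$, and mutate $x\otimes_M y$.
3. Keep the best $\lambda$ of the $2\lambda$ individuals, breaking ties arbitrarily. Go to Step 2.

We only assume that mutation is *local*: whatever the history, it changes more than $\lambda$ positions with probability at most $\mathrm e^{-\lambda}$. This covers both one-bit operators of [1], $q$-bit mutation with $q\le\lambda$, and bitwise mutation. The last changes each position with probability $1/n$ to a uniformly chosen other letter.

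### C. Levels

Let $Z$ denote a uniform string. Define
$$\Lambda(\theta)=-\ln P(f(Z)\ge\theta),\qquad \ell(x)=\Lambda(f(x)).$$
We call $\ell(x)$ the *level* of $x$. Random search needs $\mathrm e^{\ell(x)}$ samples on average to match $x$. Up to discretization, the levels that it samples are independent exponential variables with mean one.

From now on, $\lambda$ exceeds a sufficiently large constant depending on $L$, and $\varepsilon=\lambda^{-4}$.

### D. Analysis Tools

Besides Chernoff and Hoeffding bounds, we use two known inequalities.

**Lemma 1** (hypercontractivity [13, Ch. 10]). *There is $\gamma=\gamma(L)\in(0,1/4]$ with the following property. Obtain $Z'$ from $Z$ by keeping each position independently with probability $\rho\le1-2^{-9}$, and resampling it uniformly otherwise. Then every function $\varphi$ with values in $[0,1]$ satisfies*
$$\mathbb E[\varphi(Z)\varphi(Z')]\le(\mathbb E\varphi(Z))^{1+\gamma}.$$

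This is the square of the usual bound $\|T_{\sqrt\rho}\,\varphi\|_2\le\|\varphi\|_{2/(1+\gamma)}$, combined with $0\le\varphi\le1$.

**Lemma 2** (Talagrand [14]). *Let $A,B$ be subsets of a finite product probability space, and let $\sigma,t>0$. Suppose that every $x\in A$ has weights $\alpha_e\ge0$ with $\|\alpha\|_2\le\sigma$ and $\sum_{e:x_e\ne y_e}\alpha_e\ge t\sigma$ for all $y\in B$. Then $P(A)P(B)\le\mathrm e^{-t^2/4}$.*

## III. The Proposed Method

The method has four parts.

- **Common configuration.** We define outbred pairs of parents and state two conditions on the landscape.
- **Pedigree analysis.** In random search, only $O(\lambda\ln T)$ individuals enter the population within $T$ generations. This is too few to make it inbred.
- **Offspring distribution analysis.** Under the two conditions, the children of an outbred pair have the level distribution of random strings, except with an extremely small probability.
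- **Hitting time analysis.** That probability allows a union bound over everything selection could have done.

### A. Common Configuration

A *pedigree* lists individuals together with their parents. Fix a pedigree and a position, and follow the letter of each individual back to a founder, using fresh uniform masks. Let $D(i,j)$ be the probability that $i$ and $j$ lead to different founders. Then $D$ satisfies the triangle inequality. If $i$ has parents $i_1,i_2$ and is neither $j$ nor an ancestor of $j$, then
$$D(i,j)=\tfrac12\bigl(D(i_1,j)+D(i_2,j)\bigr).\tag{1}$$

In a fixed pedigree without mutation, the strings $(X,Y)$ of two individuals have independent positions. At each position, they carry two independent uniform letters with probability $D$, and one common uniform letter otherwise. We call a random pair with this law *outbred* if $D\ge2^{-8}$. Its child $X\otimes_M Y$ is a uniform string.

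For fixed strings $x,y$, sort the masks by decreasing $f(x\otimes_M y)$. For $u\in(0,1]$, let $q_{x,y}(u)$ be the fitness at rank $\lceil2^nu\rceil$. The mean fitness of the best fraction $b$ of the children is
$$Q_b(x,y)=\frac1b\int_0^bq_{x,y}(u)\,du=\max_\zeta\ \mathbb E_M\bigl[\zeta(M)f(x\otimes_M y)\bigr],\tag{2}$$
where the maximum is over $0\le\zeta\le1/b$ with $\mathbb E\zeta=1$.

The two conditions have parameters $\sigma\ge1$ and $\Delta\ge\lambda^7\sigma$.

**(C1)** Changing one position changes $f$ by at most $1$. Moreover, $\Lambda(\theta+\Delta)\le\Lambda(\theta)+\varepsilon$ whenever $\Lambda(\theta)\le\lambda/2$.

**(C2)** Every outbred pair lies, with probability at least $1-\mathrm e^{-3\lambda^3}$, in a set $\mathcal G$ with the following property. For all $(x,y)\in\mathcal G$ and $b\in[\mathrm e^{-\lambda},1]$, there are weights $\alpha_e\ge0$ with $\|\alpha\|_2\le\sigma$ such that, for all $x',y'$,
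$$Q_b(x',y')\ge Q_b(x,y)-\sum_{e:(x_e,y_e)\ne(x'_e,y'_e)}\alpha_e.\tag{3}$$

Symmetry will give (C2) through the next lemma. It uses hypercontractivity in the manner familiar from noise sensitivity and disorder chaos [15], [16].

**Lemma 3.** *Attach to each string $z$ a random set $W(z)$ of at most $w$ items. Suppose that $P(U\subseteq W(Z))\le\kappa^{|U|}$ for every set $U$. Let $W,W'$ be the sets, drawn independently, of two children of an outbred pair with independent masks. Then, for every integer $u\ge1$,*
$$P(|W\cap W'|\ge u)\le(\mathrm e\,w\kappa^\gamma/u)^u.$$

*Proof.* The two children are related as in Lemma 1, with $\rho=1-D/2$. Apply that lemma to $\varphi(z)=P(U\subseteq W(z))$ and sum over $|U|=u$. The probability is at most
$$\sum_UP(U\subseteq W(Z))^{1+\gamma}\le\kappa^{\gamma u}\binom wu.\qquad\blacksquare$$

### B. Pedigree Analysis

In the *ideal process*, individuals are numbered by birth and receive independent exponential scores $g_1,g_2,\dots$ with mean one. Parents are drawn as in Algorithm 1, independently of the scores. Population $t$ consists of the $\lambda$ highest scorers among the first $\lambda(t+1)$ individuals.

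**Lemma 4.** *Let $1\le T\le\mathrm e^{\lambda/10}$. With probability $1-O(\ln(T+1)/\lambda)$, the following hold up to generation $T$.*

- *(a) At most $\lambda^2$ individuals ever belong to a population.*
- *(b) All scores are at most $\lambda/4$.*
- *(c) For each $t\ge1$, the $\lambda$-th and $(\lambda+1)$-th highest of the first $\lambda(t+1)$ scores differ by more than $8\varepsilon$.*
- *(d) Any two members of a population satisfy $D\ge2^{-8}$.*

*Proof.* Put $N=\sum_{j\le\lambda(T+1)}\min\{1,\lambda/j\}$, so that $\lambda\le N\le\lambda(1+\ln(T+1))$. We bound each failure probability by $O(N/\lambda^2)$.

1\) *Properties (a)–(c).* Individual $j$ is among the best $\lambda$ of the first $j$ with probability $\min\{1,\lambda/j\}$. Markov's inequality gives (a), and a union bound gives (b).

If (c) fails, then some $g_j$ is within $8\varepsilon$ of one of the $\lambda$ highest earlier scores. Let $\tau_j$ be the $\lambda$-th highest earlier score, with $\tau_j=0$ for $j\le\lambda$. Given the earlier scores, this event has probability at most $17\lambda\varepsilon\,\mathrm e^{-\tau_j}$. Since $\mathbb E\,\mathrm e^{-\tau_j}=\min\{1,\lambda/j\}$, the total is at most $17N/\lambda^3$.

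2\) *One generation.* Let $\mathcal F_t$ record the pedigree and the populations up to generation $t$. It depends on the scores only through their relative order. It is unchanged if the scores of the current members are permuted. The number of newcomers in population $t+1$ is independent of that order.

Given $\mathcal F_t$ and this number, the surviving members therefore form a uniform subset, and the newcomers have independent uniform pairs of parents. Let $\omega_t$ be the probability that a uniform pair in population $t+1$ contains a newcomer. It does not depend on $\mathcal F_t$, and $\sum_t\omega_t\le2N/\lambda$.

3\) *Average kinship.* Let $K_t$ be the mean of $1-D$ over distinct pairs in population $t$. Then $K_0=0$, and (1) gives
$$\mathbb E[K_{t+1}\mid\mathcal F_t]=K_t+\omega_t(1-K_t)/\lambda.$$
Let $\mathcal B_t$ be the event that $K_0,\dots,K_t<1/32$. By Doob's inequality, $\mathcal B_T$ fails with probability at most $64N/\lambda^2$.

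On $\mathcal B_t$, suppose that the ball of radius $1/4$ around a member contains $m$ members. Any two of them have $1-D\ge1/2$. Hence $m(m-1)\le\lambda(\lambda-1)/16$, and so
$$(m-1)/(\lambda-1)\le1/4.\tag{4}$$

4\) *Close pairs.* Define $p$ by $2^p=\lambda/16$. Let $\Phi_t$ be the mean of $D^{-p}$ over distinct pairs in population $t$.

Consider a random pair $i,j$ in population $t+1$ in which $i$ is a newcomer. Let $i_1,i_2$ and $j_1,j_2$ be their parents, with $j_1=j_2=j$ if $j$ is not a newcomer. By (1), $D(i,j)$ is the mean of the four distances $D(i_k,j_l)$. On $\mathcal B_t$, we split $\mathbb E[D(i,j)^{-p}\mid\mathcal F_t]$ into three cases.

- The sets $\{i_1,i_2\}$ and $\{j_1,j_2\}$ meet. Given $i_1,i_2$, this has probability at most $4/\lambda$. The triangle inequality gives $D(i,j)\ge D(i_1,i_2)/2$. The contribution is at most $(4/\lambda)2^p\Phi_t=\Phi_t/4$.
- The sets are disjoint, and one of the four distances exceeds $1/4$. The contribution is at most $16^p$.
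- The sets are disjoint, and all four distances are at most $1/4$. By convexity and symmetry, we may replace $D(i,j)^{-p}$ by $D(i_1,j_1)^{-p}$. Given $i_1$ and $j_1$, the parent $i_2$ must also lie in the ball around $j_1$. By (4), the contribution is at most $\Phi_t/4$.

The sum is at most $\Phi_t/2+16^p$. Therefore
$$\mathbb E[\Phi_{t+1};\mathcal B_{t+1}]\le(1-\omega_t/2)\,\mathbb E[\Phi_t;\mathcal B_t]+\omega_t16^p.$$
Induction from $\Phi_0=1$ gives $\mathbb E[\Phi_t;\mathcal B_t]\le2\cdot16^p$. By Markov's inequality, the expected number of pairs with $D<2^{-8}$ created in generation $t+1$ on $\mathcal B_t$ is at most
$$\lambda^2\omega_t\,16^p\,2^{-8p}=16^4\omega_t/\lambda^2.$$
Summing over $t$ proves (d). ∎

### C. Offspring Distribution Analysis

Call a pair $(x,y)$ *neutral* if
$$|\Lambda(\theta)-t|\le4\varepsilon\quad\text{whenever }0\le t\le\lambda/4\text{ and }|\theta-q_{x,y}(\mathrm e^{-t})|\le\lambda^4.\tag{5}$$
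The rank of a child among its siblings then determines its rank in the whole space. The slack $\lambda^4$ will absorb all mutations.

**Lemma 5.** *Under (C1) and (C2), an outbred pair is neutral with probability at least $1-\mathrm e^{-2\lambda^3}$.*

*Proof.* 1) Let $b_i=\mathrm e^{-i\varepsilon}$ for $0\le i\le I=\lceil\lambda/(4\varepsilon)\rceil+2$. Fix $b=b_i$, and let $\mu$ be a median of $Q_b(X,Y)$. Apply Lemma 2 and (3) with $t=\lambda^2$ twice:

- to $A=\mathcal G\cap\{Q_b\ge\mu+\lambda^2\sigma\}$ and $B=\{Q_b\le\mu\}$;
- to $A=\mathcal G\cap\{Q_b\ge\mu\}$ and $B=\{Q_b\le\mu-\lambda^2\sigma\}$.

It follows that all $Q_{b_i}$ are within $\lambda^2\sigma$ of their medians, except with probability
$$\mathrm e^{-3\lambda^3}+6(I+1)\mathrm e^{-\lambda^4/4}\le\mathrm e^{-2\lambda^3}.$$
We show that every pair in this event is neutral.

2\) For $i<I$, the mean of $q=q_{X,Y}$ over $[b_{i+1},b_i]$ equals $(Q_{b_i}-\mathrm e^{-\varepsilon}Q_{b_{i+1}})/(1-\mathrm e^{-\varepsilon})$. On our event, it is within $h=3\lambda^6\sigma$ of a constant $m_i$. Since $q$ is nonincreasing,
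$$q(u)\ge m_i-h\ \text{ for }u\le b_{i+1},\qquad q(u)\le m_i+h\ \text{ for }u\ge b_i.\tag{6}$$
The child of an outbred pair is uniform. Averaging (6) over the pair gives
$$P(f(Z)\ge m_i-h)\ge\mathrm e^{-(i+2)\varepsilon},\qquad P(f(Z)>m_i+h)\le\mathrm e^{-(i-1)\varepsilon}.$$
Note that $h+\lambda^4<\Delta/2$. Hence $\Lambda(m_i-\Delta/2)\le(i+2)\varepsilon$ and $\Lambda(m_i+\Delta/2)\ge(i-1)\varepsilon$. By (C1),
$$(i-2)\varepsilon\le\Lambda(m_i-\Delta/2)\le\Lambda(m_i+\Delta/2)\le(i+3)\varepsilon.\tag{7}$$

3\) Let $t\in[i\varepsilon,(i+1)\varepsilon]$, and let $\theta$ be as in (5). By (6), $\theta\le m_{i+1}+\Delta/2$, and $\theta\ge m_{i-1}-\Delta/2$ if $i\ge1$. By (7) and $\Lambda\ge0$, we get $(i-3)\varepsilon\le\Lambda(\theta)\le(i+4)\varepsilon$. ∎

### D. Hitting Time Analysis

Let $z_1,z_2,\dots$ be all strings evaluated by Algorithm 1, in order of birth.

**Theorem 1.** *There is an absolute constant $C$ such that (C1) and (C2) imply the following.*

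*(i) For every integer $1\le T\le\mathrm e^{\lambda/10}$, the run can be coupled with independent exponential variables $g_j$ of mean one so that, with probability at least $1-C\ln(T+1)/\lambda$, no optimum is found by generation $T$ and*
$$|\ell(z_j)-g_j|\le4\lambda^{-4}\quad\text{for all }j\le\lambda(T+1).\tag{8}$$

*(ii) The EHT is $\mathrm e^{\Omega(\lambda)}$.*

When (i) and (ii) hold, we say that Algorithm 1 is *blind* on $f$.

*Proof.* 1) *The coupling.* The *shadow* of an individual is the string obtained from the same founders, parents, and masks when all mutations are omitted.

Suppose that the parents of offspring $j$ have shadows $x,y$. Let $r$ be the rank of its mask in the order that defines $q_{x,y}$. Draw $u_j$ uniformly from $((r-1)2^{-n},r2^{-n}]$. The shadow of $j$ then has fitness $q_{x,y}(u_j)$. For a founder, define $u_j$ in the same way from its fitness rank among all strings.

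Given the past and the choice of parents, $u_j$ is uniform on $(0,1]$. Hence the variables $g_j=-\ln u_j$ are independent exponentials. They are also independent of the parent choices, regarded as places in a population listed by birth. Run the ideal process with these scores and these choices.

2\) *The union bound.* A *recipe* is a list of at most $\lambda^2$ entries that starts with the founders. Each later entry names two earlier entries as parents and one of the $\lambda T$ masks, with no mask used twice. Two entries are marked. There are at most
$$\lambda^6(\lambda^5T)^{\lambda^2}\le\mathrm e^{\lambda^3}$$
recipes.

For a fixed recipe whose marked entries have $D\ge2^{-8}$, the marked strings form an outbred pair. By Lemma 5, all such pairs are neutral simultaneously, except with probability $\mathrm e^{-\lambda^3}$.

Assume this event and properties (a)–(d) of Lemma 4. Assume also that no mutation changes more than $\lambda$ positions. The total failure probability is $O(\ln(T+1)/\lambda)$.

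3\) *Induction.* For a founder, (b) and (C1) give
$$\ell(z_j)\le g_j\le\Lambda(f(z_j)+\Delta)\le\ell(z_j)+\varepsilon.$$

Suppose that (8) holds, and that the real and ideal populations agree, up to generation $t$. By (a) and (d), the shadows of any two current members arise from a recipe with $D\ge2^{-8}$. They are therefore neutral.

A new offspring differs from its shadow only in positions that were mutated in itself or in an ancestor. There are at most $\lambda(\lambda^2+1)\le\lambda^4$ such positions. So (C1), (b), and (5) give (8) for generation $t+1$.

By (c), every ideal survivor has a strictly higher level than every competitor that the ideal process discards. It thus has a strictly higher fitness, and the populations agree again.

4\) *Conclusion.* By (C1), an optimum has level above $\lambda/2$. All levels in (8) are at most $\lambda/4+4\varepsilon$, which proves (i). For (ii), take $C\ge10$ and $T=\lfloor\mathrm e^{\lambda/(2C)}\rfloor-1$. The EHT is at least $T/2$. ∎

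## IV. Lower Bounds Analysis

### A. Edit Distance with One Hidden Layer

Let $H\in\{\pm1\}^{s\times s}$ be a target network with rows $H_j$. The edit distance from $x$ to $H$ is their Hamming distance, minimized over all relabelings of the hidden nodes. As in [9], fitness is given by this distance:
$$f_H(x)=\frac12\max_\pi\sum_{i=1}^s\langle x_i,H_{\pi(i)}\rangle-\frac{s^2}2.$$
This is OneMax up to relabeling, and it has no local optima. We assume that
$$|\langle H_j,H_{j'}\rangle|\le s^{3/4}\quad\text{for all }j\ne j'.\tag{9}$$
By Hoeffding's inequality, (9) holds for all but a fraction $s^2\mathrm e^{-\sqrt s/2}$ of the targets. There is then one optimal architecture, with $s!$ encodings.

**Theorem 2.** *There is an absolute constant $c>0$ such that Algorithm 1 is blind on $f_H$ for every $H$ satisfying (9) and every sufficiently large $\lambda\le s^c$.*

Put $a=\gamma/24$, where $\gamma=\gamma(1)$. Call a probability *negligible* if it is $\exp(-\Omega(s^a))$. The next lemma supplies (C1). Its proof follows the perturbation principle of Chatterjee [17], with a perturbation designed for this landscape.

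**Lemma 6.** *Under (9), there is a negligible $\nu$ such that, for every $\theta$,*
$$P(f_H(Z)\ge\theta)\le\exp(s^{-a/2})\,P\bigl(f_H(Z)\ge\theta+s^{1-6a}\bigr)+\nu.$$

*Proof.* Call an index $j$ *high* for a row $y$ if $\langle y,H_j\rangle\ge\sqrt{2(1-a)s\ln s}$. Put $B=\lceil s^{2a}\rceil$. Call $y$ *regular* if it has fewer than $B$ high indices and $|\langle y,H_j\rangle|\le s^{1/2+a}$ for all $j$.

1\) *Rows are regular.* For a set $J$ of $l\le B$ indices, (9) gives $\|\sum_{j\in J}H_j\|_2^2\le ls(1+ls^{-1/4})$. For a uniform row, Hoeffding's inequality yields
$$P(\text{all }j\in J\text{ are high})\le s^{-(1-a)l/(1+ls^{-1/4})}\le(2s^{a-1})^l.\tag{10}$$
So the row has at least $B$ high indices with probability at most $(2\mathrm e\,s^{-a})^B$. The second requirement fails with probability at most $2s\exp(-s^{2a}/2)$. Both bounds are negligible.

2\) *Optimal assignments use many high indices.* Put $k=\lceil s^{1-a}\rceil$. By the de Moivre–Laplace tail estimate, a given index is high with probability $s^{a-1-o(1)}$. For a fixed set $J$ of $k$ indices, the number of high indices in $J$ has mean $s^{-o(1)}$. By (10), its second moment is $O(1)$. It is therefore positive with probability $s^{-o(1)}$.

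The rows of $Z$ are independent. Hence more than $2k$ rows have a high index in $J$, except with probability $\exp(-s^{1-o(1)})$. There are at most $s^k$ sets $J$, so this holds for all of them, except with negligible probability.

On this event, every optimal $\pi$ has at least $k$ rows $i$ for which $\pi(i)$ is high. Suppose not, and let $R$ be the set of the remaining rows. For $i,i'\in R$, draw an arc $i\to i'$ if $\pi(i')$ is high for row $i$. Reassigning along a directed cycle would improve $\pi$, so there is no such cycle.

Let $R_0$ be the first $k$ rows in a topological order of $R$. Every row with a high index in $\pi(R_0)$ lies in $R_0$ or outside $R$. There are fewer than $2k$ such rows, a contradiction.

3\) *The perturbation.* Put $r=\lfloor s^{1/2-a}\rfloor$ and $\eta=s^{-1/2-3a}$. We obtain $Z'$ from $Z$ by treating the rows independently.

An irregular row stays unchanged. A regular row $y$ selects at most one of its high indices, each with probability $\eta$. If it selects $j$, it flips $r$ uniformly chosen positions in which it differs from $H_j$. The move is canceled if the result is irregular.

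Consider a possible result $y'$ of a move toward $H_j$, at Hamming distance $t$ from $H_j$. Then $j$ is high for $y'$, and $t=s/2-O(s^{1/2+a})$. Relative to $2^{-s}$, the probability of proposing $y'$ by such a move is at most
$$\eta\binom{s-t}r\Big/\binom{t+r}r\le\eta\Bigl(\frac{s-t}t\Bigr)^r=O(\eta).$$
By Step 1, the probability of any cancellation is negligible. Moreover, the density $h$ of a perturbed row with respect to the uniform law satisfies $|h-1|\le\delta$, where $\delta=O(\eta B)=O(s^{-1/2-a})$.

The log-density of $Z'$, evaluated at $Z'$, is at most $\sum_i(h(Z'_i)-1)$. These terms are independent, are bounded by $\delta$, and have mean at most $\delta^2$. Since $s\delta^2=O(s^{-2a})$, their sum exceeds $s^{-a/2}$ with negligible probability. Hence, uniformly over sets $A$,
$$P(Z'\in A)\le\exp(s^{-a/2})P(Z\in A)+\exp(-\Omega(s^a)).\tag{11}$$

4\) *The gain.* Fix $Z$ as in Steps 1 and 2, and fix an optimal $\pi$. Except with negligible probability, at most $4s^{1/2-a}$ rows move, and at least $s^{1/2-4a}/2$ rows $i$ move toward $H_{\pi(i)}$. Each of the latter raises $\frac12\langle Z_i,H_{\pi(i)}\rangle$ by $r$.

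Now suppose that row $i$ moves toward $H_j$, where $j\ne j'=\pi(i)$. The change is the sum of $H_{jl}H_{j'l}$ over the $r$ flipped positions $l$. There are at least $s/3$ candidate positions, and these terms sum over them to
$$\tfrac12\bigl(\langle H_j,H_{j'}\rangle-\langle Z_i,H_{j'}\rangle\bigr)\ge-s^{3/4}.$$
By Hoeffding's inequality for sampling without replacement, the change is at least $-rs^{-1/5}$, except with negligible probability.

Evaluating $Z'$ with the same $\pi$ now gives
$$f_H(Z')-f_H(Z)\ge r\bigl(s^{1/2-4a}/2-4s^{3/10-a}\bigr)\ge s^{1-6a},$$
except with negligible probability. Together with (11), this proves the lemma. ∎

*Proof of Theorem 2.* Take $c=a/10$, $\Delta=s^{1-6a}$, and $\sigma=7s^{1-\gamma/2}$. Then $\Delta/\sigma=s^{\gamma/4}/7\ge\lambda^7$.

1\) *Condition (C1).* One flip changes $f_H$ by at most $1$. Also, $s^{-a/2}\le\varepsilon/2$ and $\nu\le\varepsilon\,\mathrm e^{-\lambda/2}/4$. So Lemma 6 gives (C1).

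2\) *The weights.* For a child $z=x\otimes_M y$, choose an optimal $\pi$ uniformly. Let $V$ be the matrix with rows $H_{\pi(i)}$. For every $z'$,
$$f_H(z')\ge f_H(z)+\tfrac12\langle V,z'-z\rangle.$$
Let $\zeta$ attain the maximum in (2) for $(x,y)$, and use the same $\zeta$ for $(x',y')$. This proves (3) with
$$\alpha_e=\bigl|\mathbb E[\zeta V_eM_e]\bigr|+\bigl|\mathbb E[\zeta V_e(1-M_e)]\bigr|.$$
Let $M',\pi',V'$ belong to an independent second child of $x$ and $y$. Then
$$\|\alpha\|_2^2\le2\,\mathbb E[\zeta(M)\zeta(M')\,\Gamma],\qquad\Gamma=\sum_eV_eV'_e\,\mathbf 1[M_e=M'_e].\tag{12}$$

3\) *Siblings use different labelings.* Now let the parents be an outbred pair. Attach to each string the set $W=\{(i,\pi(i)):i\le s\}$. For a uniform string, $\pi$ is uniform by symmetry. Thus
$$P(U\subseteq W)\le(s-|U|)!/s!\le(\mathrm e/s)^{|U|}$$
for $|U|\le s$. By Lemma 3, $\pi$ and $\pi'$ agree on fewer than $u=\lceil\mathrm e^3s^{1-\gamma}\rceil$ rows, except with probability $\mathrm e^{-u}$. These rows contribute at most $su$ to $\Gamma$.

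For fixed $i$ and $j\ne j'$, the sum $\sum_lH_{jl}H_{j'l}\mathbf 1[M_{il}=M'_{il}]$ has mean at most $s^{3/4}/2$. It exceeds $s^{3/4}$ with probability at most $\mathrm e^{-\sqrt s/2}$. A union bound over $i,j,j'$ shows that
$$\Gamma\le su+s^{7/4}\le22s^{2-\gamma},$$
except with probability $\exp(-s^{1/3})$.

4\) *Condition (C2).* Let $\mathcal G$ contain the pairs for which the conditional probability of this exception is at most $\exp(-s^{1/3}/2)$. By Markov's inequality, $\mathcal G$ is missed with probability at most $\exp(-s^{1/3}/2)\le\mathrm e^{-3\lambda^3}$. On $\mathcal G$, (12) and $\zeta\le\mathrm e^\lambda$ give
$$\|\alpha\|_2^2\le44s^{2-\gamma}+2s^2\mathrm e^{2\lambda}\exp(-s^{1/3}/2)\le\sigma^2.$$
So (C2) holds, and Theorem 1 applies. ∎

### B. Landscapes Without an Explicit Fitness Function

We turn to layered cells. A *core* of $x$ is a set $W$ of hidden nodes such that $f(y)\ge f(x)$ for every $y$ that agrees with $x$ on $\mathrm{Pos}(W)$. Small cores model an overparameterized network, in which a small subnetwork does the work and training can switch off the rest.

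**Theorem 3.** *Let $f$ be a fitness function on layered cells with the following properties.*

1. *It is invariant under permutations of the nodes within each layer.*
2. *Every string has a core of at most $w$ nodes, where $w\le s^{\gamma/2}$.*
3. *An optimum has level at least $\lambda$, and changing one position changes $\min\{\ell,\lambda\}$ by at most $\lambda^{-16}$.*

*Then Algorithm 1 is blind on $f$.*

*Proof.* Put $\beta=\lambda^{-16}$ and $F=\min\{\ell,\lambda\}/\beta$. A run on $f$ is a run on $F$ with a particular rule for ties. The levels for $f$ and for $F$ agree whenever either is below $\lambda$. It therefore suffices to verify the conditions for $F$. Take $\Delta=\lambda^{12}/2$ and $\sigma=2\lambda^4$.

1\) *Condition (C1).* One changed position changes $F$ by at most $1$. Let $0\le t<\lambda-\beta$. Walking from a worst string to an optimum shows that the smallest attained level $t'\ge t$ is at most $t+\beta$. Since $P(\ell(Z)\ge t)=\mathrm e^{-t'}$, the function $\Lambda$ of $F$ satisfies
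$$\beta\max\{\theta,0\}\le\Lambda(\theta)\le\beta\max\{\theta,0\}+\beta\qquad\text{for }\beta\theta<\lambda-\beta.$$
As $\beta\Delta+\beta\le\varepsilon$, (C1) follows.

2\) *Siblings have nearly disjoint cores.* Let $W(z)$ be uniform among the cores of $z$ with at most $w$ nodes. The law of $W(Z)$ is invariant under permutations within layers, so $P(U\subseteq W(Z))\le(w/s)^{|U|}$. Since $w(w/s)^\gamma\le1$, Lemma 3 gives $P(|W\cap W'|\ge u)\le\mathrm e^{-u}$ for $u\ge8$.

For two children of $x$ and $y$, define
$$R(x,y)=\mathbb E\bigl[|W\cap W'|^2\,;\ |W\cap W'|\ge\lambda^4\bigr].$$
For an outbred pair, $\mathbb ER\le\mathrm e^{-\lambda^4/2}$. Hence $\mathcal G=\{R\le\mathrm e^{-2\lambda}\}$ has the probability required in (C2).

3\) *Condition (C2).* By the core property, $F(z')$ is at least $F(z)$ minus the number of positions of $\mathrm{Pos}(W(z))$ in which $z'$ and $z$ differ. Let $\zeta$ attain the maximum in (2). Then (3) holds with
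$$\alpha_e=\mathbb E\bigl[\zeta(M)\,\mathbf 1[e\in\mathrm{Pos}(W(x\otimes_M y))]\bigr].$$
On $\mathcal G$,
$$\|\alpha\|_2^2=\mathbb E\bigl[\zeta(M)\zeta(M')\,|\mathrm{Pos}(W\cap W')|\bigr]\le3\lambda^8+3\mathrm e^{2\lambda}R\le\sigma^2.$$
Theorem 1 completes the proof. ∎

## V. Case Study

We first apply Theorem 3 to the Hamming distance used in [1]. Consider layered cells with $w$ layers. A *transversal* chooses one node from each layer. It induces a cell with $m=\binom w2+2w$ edge bits and $w$ operations.

Fix an arbitrary target cell of this size. Let $d(x)$ be the smallest Hamming distance between the target and a transversal of $x$.

**Theorem 4.** *If $\lambda^{33}\ln s\le w\le s^{\gamma/2}$, then Algorithm 1 is blind on $f=-d$ for every target cell.*

*Proof.* The function is invariant, and a best transversal is a core. It remains to check the third property in Theorem 3. We use a discrete form of Nazarov's argument for the surface area of polytopes (see [18]).

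1\) Put $A=\sqrt{mw\ln s}$. Hoeffding's inequality and a union bound over the $s^w$ transversals give
$$P(d(Z)\le m/2-A)\le s^{-w}<\mathrm e^{-\lambda}.$$
So the optimum has level at least $\lambda$. One changed position changes $d$ by at most $1$. It thus suffices to compare the levels at distances $j$ and $j-1$ for $j>m/2-A$.

2\) Let $p_i=P(d(Z)=i)$, and fix an order of the transversals. If $d(x)=i$, its first best transversal has at least $i-w$ wrong edge bits. Correcting one of them gives a string $y$ with $d(y)=i-1$ and the same first best transversal. Conversely, $x$ is recovered from $y$ by flipping one of at most $m-i+1+w$ correct edge bits. Double counting gives
$$(i-w)\,p_i\le(m-i+1+w)\,p_{i-1}.$$

3\) Put $R=2\lambda^{16}$. For $i\ge m/2-A-R$, this implies
$$p_{i-1}\ge\Bigl(1-O\bigl(\sqrt{\ln s/w}\bigr)\Bigr)p_i\ge\Bigl(1-\frac1{2R}\Bigr)p_i.$$
So each of $p_{j-1},\dots,p_{j-R}$ is at least $p_j/2$. Therefore
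$$P(d(Z)\le j)\le(1+\lambda^{-16})\,P(d(Z)\le j-1).\qquad\blacksquare$$

The next result identifies the cause of these lower bounds. The *labeled* version of a problem keeps its search space and target, but scores only one fixed permutation or transversal.

**Theorem 5.** *Consider the problem of Theorem 2 or Theorem 4, with bitwise mutation.*

1. *The mutation-only algorithm of [1], which mutates every member once per generation, has EHT $O(n\ln n)$.*
2. *Suppose that each offspring in Algorithm 1 is instead, with probability $p$, a mutant of a uniformly chosen member. Then the EHT is $O(p^{-1}n\ln n)$. Drawing the parents with repetition is the case $p=1/\lambda$.*
3. *On the labeled version, Algorithm 1 itself has EHT $O(n(\lambda+\ln n))$.*

*Proof.* We use the standard fitness-level method. A string at distance $d\ge1$ is improved by mutation with probability at least $d/(\mathrm eLn)$.

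1\) The best member is mutated in every generation. Summing the waiting times over $d$ gives the first claim.

2\) Some offspring is an improved mutant of the best member with probability at least $pd/(2\mathrm eLn)$. This gives the second claim.

3\) Let $d$ be the largest distance in the population. In the labeled version, the distance of a crossover child is symmetric about the mean distance of its parents. It is thus at most $d$ with probability at least $1/2$. Mutation improves a child at distance $d$ with probability at least $d/(\mathrm eLn)$, and leaves a better child unchanged with probability at least $1/4$.

So each offspring has distance below $d$ with probability at least $d/(8Ln)$. After at most $\lambda$ generations containing such an offspring, the largest distance decreases. This takes at most $\lambda+8Ln/d$ generations in expectation. Summing over $d\le n$ gives the third claim. ∎

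For one hidden layer, a target satisfying (9), bitwise mutation, and $\lambda=\lfloor s^c\rfloor$, the EHT bounds are as follows.

| | Labeled nodes | Interchangeable nodes |
|---|---|---|
| Mutation only | $O(n\ln n)$ | $O(n\ln n)$ |
| Algorithm 1 | $O(n\lambda)$ | $\exp(n^{\Omega(1)})$ |

The upper left entry follows from the argument in Step 1. Neither symmetry nor crossover causes a superpolynomial hitting time alone. Together they do, even though the symmetry multiplies the number of optima by $s!$.

## VI. Conclusion

We have shown that the permutation problem can dominate the hitting time of ENAS. On the landscapes considered, the children of outbred parents do not inherit their parents' labeling, and their fitness ranks are essentially fresh samples. Truncation selection then admits fewer and fewer newcomers. As a result, the population stays outbred for exponentially many generations in $\lambda$. On the two distance problems, an inverse-polynomial share of mutation-only offspring removes this barrier.

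The lower bounds are asymptotic, and the exponents $c$ and $\gamma$ given by the proofs are small. They make no numerical prediction for spaces as small as NAS-Bench-101. Three questions remain open: whether the barrier persists for all polynomial population sizes, whether the exponent $\Omega(\lambda)$ is tight, and whether the same holds for the edit distance of deep networks in which every node is needed.
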